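\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\del}{\partial}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}

\begin{document}

\title[A potential-or-compact dichotomy]
{A potential-or-compact dichotomy for the dense range and Br{\o}ndsted-Rockafellar properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be maximal monotone on a reflexive Banach space. We prove that $T+\del f$ has the dense range property, or the Br{\o}ndsted-Rockafellar property, for every Lipschitz function $f$ if and only if $T$ is a convex subdifferential or is of compact type. The theorem has a version in every Banach space. We also determine the bounded linear operators $K$ on a Hilbert space for which $I+K\nabla f$ always has dense range. In particular, a strongly indefinite quadratic form can be modified on a bounded set so that its gradient is Lipschitz and bounded away from zero.
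\end{abstract}


\maketitle

There are two general reasons, free of any compactness, why an operator $T+\lambda J$ should have dense range, $J$ being the duality mapping. One is that $T$ is maximal monotone on a reflexive space, by the theorems of Minty \cite{Min62} and Rockafellar \cite{Roc70}. The other is that $T$ is a subdifferential. Lassonde \cite{Las13} proved this for prox-bounded functions, convex or not, and deduced that their subdifferentials have the Br{\o}ndsted-Rockafellar property, which Simons \cite{Sim99} had studied for monotone operators. Simons and Wang \cite{SW14} then placed both classes under one notion of density. This raises the question whether the two results are cases of a single theorem on sums $T+\del f$, with $T$ monotone and $f$ nonconvex. Inclusions governed by such sums are known as hemivariational inequalities. Their existence theory relies on compactness or on some form of monotonicity of the sum (see \cite{NP95}), but one could hope that approximate solutions need neither.

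We show that there is no such theorem, and we find exactly where it fails. A maximal monotone operator with the dense range property keeps it after the addition of every Lipschitz $\del f$ if and only if it is a convex subdifferential or is of compact type (Theorem \ref{main}). The same alternative governs the Br{\o}ndsted-Rockafellar property. For instance, if $N$ is any nonzero skew operator on $\ell^2$, even one of rank two and of tiny norm, there is a $C^{1,1}$ function $f$ with bounded support such that $\inf_x\|x+Nx+\nabla f(x)\|>0$.

For linear operators on a Hilbert space we can dispense with monotonicity. The Hammerstein equation $x+K\nabla f(x)=h$ is approximately solvable for all $h$ and all bounded Lipschitz gradients $\nabla f$ if and only if $K$ is compact, or is self-adjoint with a compact positive or negative part (Theorem \ref{linear}). The results on this equation that we know of give sufficient conditions, see \cite{PF71,Mil04}. The self-adjoint case bears on critical point theory. Rabinowitz's saddle point theorem \cite{Rab86} produces almost critical points when one of the two subspaces is finite-dimensional. Its extensions to strongly indefinite functionals assume that the nonlinearity is compact \cite{BR79} or has weak continuity properties \cite{KS98}, \cite[Theorem 2.2]{BCK14}. Proposition \ref{saddle} shows that without such assumptions there may be no Palais-Smale sequence at any level.

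The closest earlier negative results are those of Benyamini and Sternfeld \cite{BS83} and Lin and Sternfeld \cite{LS85}, who constructed Lipschitz self-maps of noncompact convex sets without approximate fixed points. Here we may only add gradients, and Ekeland's principle prevents a bounded gradient from behaving in this way. The first section contains the two tools that overcome this: a way of turning a flow into a potential, and a flow all of whose orbits run through a prescribed cycle of instructions. The second section applies them to monotone operators and the third to linear ones.

\section{Flows and potentials}

All spaces are real. We write $B_X$ for the closed unit ball of a Banach space $X$. An operator $T:X\tos X^*$ is regarded as a subset of $X\times X^*$, with domain $D(T)$ and range $R(T)$. The symbol $\del$ denotes the Clarke subdifferential \cite{Cla83}, which is the usual one for convex functions. We put $j=\frac12\|\cdot\|^2$ and $J=\del j$. \textit{Lipschitz} means globally Lipschitz. A \textit{bump} is a Lipschitz function with bounded support. A bump on a Hilbert space is called \textit{smooth} if it has a Lipschitz gradient.

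Our first tool rests on averaging along orbits, a device familiar from converse Lyapunov theorems \cite{Mas49}.

\begin{proposition}\label{average}
Let $A:X\tos X^*$, and let $W:X\to X$ and $\omega:X\to\R$ be Lipschitz on bounded sets. Assume that, for some $C,c>0$,
\begin{itemize}
\item[(i)] $\la x^*,W(x)\ra\le\omega(x)$ for all $(x,x^*)\in A$;
\item[(ii)] $\|W(x)\|\le C(1+\|x\|)$ and $\omega(x)\le C-c\|x\|$ for all $x\in X$;
\item[(iii)] $\int_0^t\omega(x(r))\,dr\le C-ct$ for all $t\ge0$ and all solutions of $\dot x=W(x)$.
\end{itemize}
Then there is a bump $f$ such that $0\notin\cl R(A+\del f)$. If $X$ is a Hilbert space, $f$ can be taken smooth.
\end{proposition}

\begin{proof}
Put $p=\max(1,-\omega)$, $V=W/p$ and $k=\omega/p=\max(\omega,-1)$. By (ii), $V$ is bounded and $k+1$ is a bump. Since $V$ is also Lipschitz on bounded sets, it has a global flow $\phi_r$. This flow is Lipschitz on bounded sets, uniformly for bounded $r$.

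An orbit of $V$ of duration $n$ is a reparametrized orbit of $W$ of some duration $t$, and
$$
n=\int_0^tp(x(r))\,dr,\qquad \Omega:=\int_0^nk(\phi_rx)\,dr=\int_0^t\omega(x(r))\,dr.
$$
We have $p\le1+C-\omega$, and $t\le(C-\Omega)/c$ by (iii). Hence $n\le(1+C)(C-\Omega)/c-\Omega$. We can therefore fix $n\ge1$ such that $\Omega\le-1$ for every $x$. Define
$$
g(x)=\int_0^n\Bigl(1-\frac rn\Bigr)\bigl(k(\phi_rx)+1\bigr)\,dr.
$$
This is a bump, because the flow has bounded speed. Differentiating $t\mapsto g(\phi_tx)$ at $0$, we find that the directional derivative of $g$ satisfies
$$
g'(x;V(x))=-k(x)+\Omega/n\le-k(x)-1/n.
$$
So the upper Dini derivative of $g$ at a point $z$ in the direction $V(x)$ is at most $-k(z)-1/n+\Lip(g)\|V(z)-V(x)\|$. Consequently there is $\rho>0$ such that
\begin{equation}\label{descent}
g(y+tV(x))\le g(y)-t\Bigl(k(x)+\frac1{2n}\Bigr)\qquad(\|y-x\|\le\rho,\ 0\le t\le\rho).
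\end{equation}
Indeed, on a large ball this follows from the uniform continuity of $V$ and $k$, and outside it $k(x)=-1$ and $g$ vanishes around $x$. From (\ref{descent}) and (i),
$$
\la x^*+\xi,V(x)\ra\le-\frac1{2n}\qquad(x^*\in Ax,\ \xi\in\del g(x)).
$$
As $V$ is bounded, $f=g$ has the required property.

In a Hilbert space, take instead
$$
f(x)=\sup_v\inf_w\Bigl\{g(x+v+w)+\frac{\|w\|^2}{2\mu}-\frac{\|v\|^2}{\mu}\Bigr\},
$$
which has a Lipschitz gradient by the theorem of Lasry and Lions \cite{LL86}. Both $v$ and $w$ may be restricted to the ball of radius $2\mu\Lip(g)$. Thus $f$ is a bump, and if $4\mu\Lip(g)\le\rho$ it inherits (\ref{descent}) for $y=x$. We conclude as before.
\end{proof}

Let $(e_n)_{n\ge0}$ be the unit vectors of $\ell^\infty$. Let $\Delta$ be their convex hull, equipped with the $\ell^1$ metric, and let $\Delta_m$ be the set of probability vectors in $\R^m$. Our second tool is a clock that no initial condition can stop. By Brouwer's theorem it has no finite-dimensional analogue. The idea of pushing points along a closed ray goes back to Klee \cite{Kle55}, and in Lipschitz form to \cite{BS83,LS85}. We need in addition to describe every orbit.

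\begin{proposition}\label{clock}
There are a Lipschitz map $\Phi:\ell^\infty\to\Delta$ and a constant $\kappa\ge1$ such that, for all $m\ge2$, $\Lambda\ge1$ and $0<\eps\le1$, some Lipschitz map $\theta:\ell^\infty\to\Delta_m$ has the following property. Given a solution of
\begin{equation}\label{ode}
\dot s=\Phi(s)-s,
\end{equation}
call a \emph{round} any union of consecutive time intervals $I_1,\dots,I_m$ with
$$
\Lambda\le|I_i|\le\kappa\Lambda,\qquad\int_{I_i}\bigl(1-\theta_i(s(t))\bigr)\,dt\le\eps,
$$
and call a \emph{string} any union, possibly empty, of consecutive rounds. Then each interval $[0,t]$ contains two disjoint strings whose complement in $[0,t]$ has bounded measure. The bound is uniform in $t$ and in $s(0)$, for $s(0)$ in a bounded set.
\end{proposition}

\begin{proof}
\textit{Step 1: coordinates near a ray.}
Let $\gamma(\tau)=e_0$ for $\tau\le0$ and $\gamma(n+r)=(1-r)e_n+re_{n+1}$ for $0\le r\le1$. Write $d(s)$ for the distance in $\ell^\infty$ from $s$ to $\gamma(\R)$. For $\tau,\tau_0\ge0$,
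\begin{equation}\label{ray}
\tfrac12\min(1,|\tau-\tau_0|)\le\|\gamma(\tau)-\gamma(\tau_0)\|\le|\tau-\tau_0|.
\end{equation}
Choose smooth functions $\psi,\beta:\R\to\R$ equal to the identity on $[-3,3]$, with $\psi$ compactly supported, and $\beta$ nondecreasing and constant near $\pm\infty$. Define linear functionals on $\ell^\infty$ by
$$
G_\tau(s)=-\beta(\tau)s_0+\sum_{n\ge1}\psi(n-\tau)s_n.
$$
There is $L\ge1$ such that $\|G_\tau\|\le L$ and $\|\frac{d}{d\tau}G_\tau\|\le L$ for all $\tau$. Moreover,
\begin{equation}\label{G}
G_\tau(\gamma(\tau_0))=\tau_0-\tau\qquad(\tau_0\ge0,\ |\tau-\tau_0|\le1).
\end{equation}
Put $a=1/(200L)$ and $U=\{d<20a\}$. Let $\|s-\gamma(\tau_0)\|<20a$ with $\tau_0\ge0$. On $[\tau_0-1,\tau_0+1]$, the function $\tau\mapsto G_\tau(s)$ and its derivative are within $1/10$ of $\tau_0-\tau$ and $-1$. So this function has a unique zero $\tau(s)$ there, and
$$
|\tau(s)-\tau_0|\le L\|s-\gamma(\tau_0)\|<1/10.
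$$
By (\ref{ray}), $\tau(s)$ does not depend on the choice of $\tau_0$. By the implicit function theorem, $\tau$ is $C^1$ on $U$ with
\begin{equation}\label{dtau}
\tau'(s)=b(s)\,G_{\tau(s)},\qquad 1/2\le b(s)\le2.
\end{equation}
The function $h(s)=\|s-\gamma(\tau(s))\|$ is locally $3L$-Lipschitz on $U$, and $d\le h\le2Ld$.

The map $\gamma\circ\tau$ is constant on an initial piece of the segment from $s$ to $\gamma(\tau(s))$. If $\tau(s)\ge0$, this is because $G_{\tau(s)}$ vanishes at both ends. If $\tau(s)<0$, it holds by continuity. Hence, whatever $\Phi$ is, the upper right derivative of $h$ along (\ref{ode}) satisfies, in $U$,
\begin{equation}\label{dh}
\dot h\le-h+3L\|\Phi(s)-\gamma(\tau(s))\|.
\end{equation}

\textit{Step 2: the flow.}
Put $\nu=a/(6L)$ and, on $U$,
$$
\alpha_+=\min\bigl(1,(2-h/a)^+\bigr),\quad\alpha_0=\min\bigl(1,(h/a-2)^+\bigr),\quad\alpha_-=1-\alpha_+-\alpha_0,
$$
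$$
\Phi=\alpha_+\gamma(\tau+\nu)+\alpha_-\gamma(\tau-\nu)+\alpha_0e_0.
$$
Set $\Phi=e_0$ off $U$. Then $\Phi=e_0$ outside the closed set $F=\{s\in U:h(s)\le3a\}$. The map $\Phi$ is locally Lipschitz with a uniform constant, hence Lipschitz. In $U$, (\ref{dtau}) gives $\dot\tau=b\,G_\tau(\Phi)$. Using (\ref{G}) and $G_\tau(e_0)=-\beta(\tau)$, we get
\begin{align}
\nu/2\le\dot\tau\le2L&\qquad\text{if }h\le a,\label{forward}\\
\nu/2\le-\dot\tau\le2L&\qquad\text{if }h\ge2a\text{ and }\tau\ge1.\label{backward}
\end{align}

Take a solution with $s(0)$ in a given bounded set. It satisfies $\|s(t)\|\le\max(1,\|s(0)\|)$. Let $t_2\in[0,\infty]$ be the first time at which $s\in U$ and $h\le2a$. By (\ref{dh}), $\dot h\le-h+a/2+3L\alpha_0$, which is negative for $h$ near $2a$. So $h\le2a$ and $\dot h\le-h+a/2$ from $t_2$ on. Thus (\ref{forward}) applies for all $t\ge t_2+\log3$.

Now let $E=\{t<t_2:s(t)\in F,\ \tau(s(t))\ge1\}$. On a subinterval of $[0,t_2)$ that misses $E$, the point $\Phi(s)$ lies in the segment $[e_0,e_1]\subset\gamma(\R)$. The distance from $s$ to this segment then decays at least like $e^{-t}$. Since $h\le2Ld$, such subintervals have uniformly bounded length. If $E$ is empty, this bounds $t_2$. Otherwise put $t_0=\inf E$ and $t_1=\sup E$. We claim that
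\begin{equation}\label{claim}
d(s(t))\le15a\quad\text{and}\quad\tau(s(t))\ge1\qquad(t_0<t<t_1).
\end{equation}

Let $t'<t''$ belong to $E$, and let $t$ be the least time in $[t',t'']$ such that both inequalities hold on $[t,t'']$. Suppose $t>t'$. By (\ref{backward}), $\tau>1$ just before $t$. We therefore reach a contradiction once we show that $d(s(t))<15a$. This is clear if $s(t)\in F$. If not, $t$ lies in an interval $(u,v)\subset[t',t'']$ spent outside $F$, with $s(u),s(v)\in F$. There $\Phi=e_0$, so $s(v)=\mu s(u)+(1-\mu)e_0$ with $\mu=e^{u-v}$. The coordinates of index $0$ satisfy $s_0(u)\ge-3a$ and, because $\tau(s(v))\ge1$, also $s_0(v)\le3a$. Hence $1-\mu\le6a$ and
$$
d(s(t))\le3a+(1-\mu)\|e_0-s(u)\|<15a.
$$
This proves (\ref{claim}).

So (\ref{backward}) applies on $(t_0,t_1)$, and in particular $t_1$ is finite. As $t_0$ and $t_2-t_1$ are uniformly bounded, the intervals $(t_0,t_1)$ and $[t_2+\log3,\infty)$ cover $[0,\infty)$ up to a set of uniformly bounded measure. The first interval is omitted if $E$ is empty.

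\textit{Step 3: the rounds.}
Choose a Lipschitz map $\Theta:\R\to\Delta_m$ of period $2mL\Lambda$ such that $\Theta_i=1$ on $[2(i-1)L\Lambda,\,2iL\Lambda-\nu\eps/2]$. With $\chi=\min(1,(16-d/a)^+)$, set
$$
\theta=\chi\bigl[\alpha_+\Theta(\tau)+(1-\alpha_+)\Theta(-\tau)\bigr]+(1-\chi)\Theta(0).
$$
This is a Lipschitz map on $\ell^\infty$. It equals $\Theta(-\tau)$ on the first of our two time intervals and $\Theta(\tau)$ on the second. In both cases the argument of $\Theta$ increases at a speed between $\nu/2$ and $2L$. Each full period thus gives a round, with $\kappa=4L/\nu$. In $[0,t]$ at most four incomplete periods are left over, and each lasts at most $m\kappa\Lambda$.
\end{proof}

\section{Monotone operators}

We say that $T:X\tos X^*$ has the \textit{dense range property} if
$$
\cl R\bigl(T(x+\cdot)+\lambda J\bigr)=X^*\qquad(x\in X,\ \lambda>0).
$$
Let $T^\eps$ be the set of pairs $(x,x^*)$ such that $\la y^*-x^*,y-x\ra\ge-\eps$ for all $(y,y^*)\in T$. We say that $T$ has the \textit{Br{\o}ndsted-Rockafellar property} if
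$$
T^\eps\subset\cl\bigl(T+\sqrt{\eps/\lambda}\,B_X\times\sqrt{\lambda\eps}\,B_{X^*}\bigr)\qquad(\eps\ge0,\ \lambda>0).
$$
For any operator, the first property implies the second \cite[Proposition 2.3]{Las13}. The first holds for $\del f$ whenever $f$ is proper and lower semicontinuous and $f+\lambda j$ is bounded below for all $\lambda>0$ \cite[Proposition 2.2]{Las13}. It also holds for every maximal monotone operator on a reflexive space \cite{Roc70,Sim08}; see \cite{MS08} for the nonreflexive case.

Recall that $T$ is \textit{cyclically monotone} if $\sum_{i=1}^m\la y_i^*,y_i-y_{i-1}\ra\ge0$ for all finite families $(y_i,y_i^*)\in T$, where $y_0=y_m$. A maximal monotone operator with this property is the subdifferential of a proper lower semicontinuous convex function \cite{Roc66}. We say that $T$ is \textit{of compact type} if every bounded subset of $T$ has a relatively compact projection on $X$. For a maximal monotone operator on a Hilbert space, this means that the resolvent is compact.

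In the next proof, a bounded noncompact piece of $T$ houses the clock, and the clock drives each orbit around a cycle on which cyclic monotonicity fails.

\begin{proposition}\label{negative}
Let $X$ be a Banach space and let $T:X\tos X^*$ be monotone, but neither cyclically monotone nor of compact type. Then there is $M>0$ with the following property. If $\varphi:X\to\R$ is convex and Lipschitz on bounded sets, and $\varphi-M\|\cdot\|$ is bounded below, then
$$
0\notin\cl R(T+\del\varphi+\del f)
$$
for some bump $f$, which can be taken smooth if $X$ is a Hilbert space.
\end{proposition}

\begin{proof}
Choose $(y_i,y_i^*)\in T$, $1\le i\le m$, with
$$
\sum_{i=1}^m\la y_i^*,y_i-y_{i-1}\ra=-\delta<0\qquad(y_0=y_m).
$$
Choose also a bounded sequence $(z_n,z_n^*)_{n\ge0}$ in $T$ such that $(z_n)$ has no convergent subsequence. Let $M-1$ bound the norms of all these vectors.

After passing to a subsequence, there is a bounded linear map $S_0:X\to\ell^\infty$ with $S_0y_i=0$ and $S_0z_n=e_n$. To see this, assume that $(z_n)$ either converges weakly or has no weakly convergent subsequence. Let $E$ be spanned by the $y_i$ and, in the first case, by the weak limit. The image of $(z_n)$ in $X/E$ has no norm convergent subsequence, and it is weakly null or has no weakly convergent subsequence. By the Kadec-Pe{\l}czy\'nski criterion \cite[Theorem 1.5.6]{AK06}, it has a basic subsequence bounded away from $0$. The coefficient functionals of this subsequence are uniformly bounded, and their Hahn-Banach extensions give $S_0$.

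Let $\Lambda\ge1$ and $0<\mu\le1$, to be fixed in this order. Put $\eps=e^{-\Lambda}$, $\eta=\eps/(\kappa\Lambda)$ and $S=S_0/\eta$. With $\Phi$ and $\theta$ from Proposition \ref{clock}, define
\begin{align*}
Y(x)&=(1-\eta)\sum_i\theta_i(Sx)\,y_i+\eta\sum_n\Phi_n(Sx)\,z_n,\qquad W(x)=Y(x)-x,\\
\omega_1(x)&=(1-\eta)\sum_i\theta_i(Sx)\la y_i^*,y_i-x\ra+\eta\sum_n\Phi_n(Sx)\la z_n^*,z_n-x\ra,\\
\omega_2(x)&=\bigl(\varphi(x+\mu W(x))-\varphi(x)\bigr)/\mu.
\end{align*}
The map $W$ is Lipschitz, and $\omega=\omega_1+\omega_2$ is Lipschitz on bounded sets. We check the hypotheses of Proposition \ref{average} for $A=T+\del\varphi$.

Condition (i) follows from the monotonicity of $T$ and the subgradient inequality. Next, $\|Y\|\le M$, $\omega_1(x)\le M^2+(M-1)\|x\|$, and $\omega_2(x)\le\varphi(Y(x))-\varphi(x)$ by convexity. So $\omega(x)\le C-\|x\|$ with $C$ independent of $\Lambda$ and $\mu$, and (ii) holds.

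Let $r=\max(M,C+1)$. We have $\omega\le-1$ outside $rB_X$, and an orbit of $W$ that enters this ball stays in it. It therefore suffices to prove (iii) for orbits in $rB_X$. Below, the constants in $O(\cdot)$ do not depend on $\Lambda$, $\mu$ or the orbit.

Since $SY(x)=\Phi(Sx)$, the curve $s=Sx$ solves (\ref{ode}). Consider one of its rounds. The pairs other than $(y_i,y_i^*)$ have total weight at most $1-\theta_i+\eta$ in $Y$ and $\omega_1$, and the integral of this weight over $I_i$ is at most $2\eps$. Hence
$$
\int_{I_i}\|\dot x-(y_i-x)\|=O(\eps),\qquad\int_{I_i}\bigl|\omega_1(x)-\la y_i^*,\dot x\ra\bigr|=O(\eps).
$$
As $|I_i|\ge\Lambda$, the first estimate shows that $x=y_i+O(\eps)$ at the end of $I_i$. If the round is not the first of its string, the second estimate then gives
$$
\int_{I_1\cup\dots\cup I_m}\omega_1(x)=\sum_{i=1}^m\la y_i^*,y_i-y_{i-1}\ra+O(\eps)=-\delta+O(\eps).
$$
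Fix $\Lambda$ so large that this is at most $-\delta/2$. Rounds last at most $m\kappa\Lambda$, and $\omega_1$ is bounded on $rB_X$. So Proposition \ref{clock} yields a constant $C_1$ such that
$$
\int_0^t\omega_1(x)\le C_1-\frac{\delta t}{2m\kappa\Lambda}\qquad(t\ge0)
$$
on every orbit in the ball.

Finally, $x(t+\mu)=x(t)+\mu W(x(t))+O(\mu^2\Lip(W))$, so that
$$
\omega_2(x(t))=\frac{\varphi(x(t+\mu))-\varphi(x(t))}\mu+O(\mu\Lip(W)).
$$
The integral of the quotient telescopes, whence $\int_0^t\omega_2(x)\le O(1)+O(\mu\Lip(W))\,t$. Since $W$ does not depend on $\mu$, (iii) holds when $\mu$ is small.
\end{proof}

The two excluded cases are handled by classical means.

\begin{proposition}\label{positive}
Let $T:X\tos X^*$ be maximal monotone with the dense range property, and let $f:X\to\R$ be Lipschitz. If $T$ is a convex subdifferential or is of compact type, then $T+\del f$ has the dense range property.
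\end{proposition}

\begin{proof}
If $T=\del\varphi$, then $\del(\varphi+f)\subset T+\del f$ by the sum rule \cite[\S2.9]{Cla83}, and \cite[Proposition 2.2]{Las13} applies to $\varphi+f$.

Let $T$ be of compact type. After a translation and the addition of a linear function to $f$, it is enough to show that $T$ meets $G=-\del f-\lambda J$. Fix $(y_0,y_0^*)\in T$. Let $r$ be so large that $T_r=T\cap(rB_X\times rB_{X^*})$ contains this pair.

We first find a point of $G$ in $(T_r)^0$, by the argument of Debrunner and Flor \cite{DF64}. Let $P$ be the product of the closed convex hull of $D(T_r)$ with $(\Lip(f)+\lambda r)B_{X^*}$. In the norm$\times$weak$^*$ topology, $P$ and $G\cap P$ are compact and the pairing is continuous on $P$. Suppose that $G\cap P$ misses $(T_r)^0$. By compactness there are $(y_i,y_i^*)\in T_r$, $1\le i\le n$, and $c>0$ such that the continuous functions
$$
b_i(x,x^*)=c\max\bigl(0,-\la y_i^*-x^*,y_i-x\ra\bigr)
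$$
have sum at least $1$ on $G\cap P$. Put $b_0=(1-\sum_{i\ge1}b_i)^+$ and $\beta_i=b_i/\sum_{k\ge0}b_k$. By the Kakutani-Fan-Glicksberg theorem, the map $(x,x^*)\mapsto\{\sum_i\beta_i(x,x^*)y_i\}\times Gx$ has a fixed point in $P$. At this point $\beta_0=0$ and
$$
0>\sum_i\beta_i\la y_i^*-x^*,y_i-x\ra=\frac12\sum_{i,k}\beta_i\beta_k\la y_i^*-y_k^*,y_i-y_k\ra\ge0,
$$
which is absurd.

So let $(x,x^*)\in G\cap(T_r)^0$. Testing with $(y_0,y_0^*)$ gives $\lambda\|x\|^2\le C(1+\|x\|)$ with $C$ independent of $r$. Hence $(x,x^*)$ is bounded independently of $r$. The dense range property provides $(x+h_n,v_n^*)\in T$ and $u_n^*\in Jh_n$ with $\|v_n^*+u_n^*-x^*\|\le1/n$. Testing these pairs with $(y_0,y_0^*)$ gives $\|h_n\|^2\le C'(1+\|h_n\|)$, with $C'$ independent of $n$ and $r$. If $r$ was chosen large enough, they therefore all lie in $T_r$. Then $\la v_n^*-x^*,h_n\ra\ge0$ and, as in \cite{Las13},
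$$
\|h_n\|^2\le\la v_n^*+u_n^*-x^*,h_n\ra\le\|h_n\|/n.
$$
Thus $h_n\to0$ and $v_n^*\to x^*$. Since $T$ is closed, $(x,x^*)\in T\cap G$.
\end{proof}

Together these propositions give our first main result. Its standing hypothesis on $T$ is the case $f=0$ of (a), and it is automatic in reflexive spaces.

\begin{theorem}\label{main}
Let $X$ be a Banach space and let $T:X\tos X^*$ be maximal monotone with the dense range property. The following are equivalent:
\begin{itemize}
\item[(a)] $T+\del f$ has the dense range property for every Lipschitz $f$;
\item[(b)] $T+\del f$ has the Br{\o}ndsted-Rockafellar property for every Lipschitz $f$;
\item[(c)] $0\in\cl R(T+J+\del f)$ for every bump $f$;
\item[(d)] $T$ is the subdifferential of a proper lower semicontinuous convex function, or $T$ is of compact type.
\end{itemize}
If $X$ is a Hilbert space, smooth bumps suffice in {\rm(c)}.
\end{theorem}

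\begin{proof}
By Proposition \ref{positive}, (d) implies (a). Clearly (a) implies (c), and it implies (b) by \cite[Proposition 2.3]{Las13}.

Assume that (d) fails, so that Proposition \ref{negative} applies. The choice $\varphi=j$ shows that (c) fails. To see that (b) fails, fix $(y,y^*)\in T$ and take $\varphi=M'\|\cdot\|$ with $M'\ge\max(M,\|y^*\|)$. We obtain a bump $f$ such that $A=T+\del(\varphi+f)$ satisfies $0\notin\cl R(A)$. For $x^*\in Tx$ and $\xi\in\del(\varphi+f)(x)$,
$$
\la x^*+\xi,x-y\ra\ge\la y^*+\xi,x-y\ra.
$$
The right side is bounded below, because $\xi$ is bounded and $\la\xi,x\ra=M'\|x\|$ outside the support of $f$. Hence $(y,0)\in A^\eps$ for some $\eps$. If $A$ had the Br{\o}ndsted-Rockafellar property, letting $\lambda\to0$ would give $0\in\cl R(A)$.
\end{proof}

A monotone operator is locally bounded at the interior points of its domain. So if $X$ is infinite-dimensional and $D(T)$ has an interior point, $T$ is not of compact type. Each of (a), (b) and (c) then characterizes convex subdifferentials.

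\section{Linear operators}

Once monotonicity is dropped, even a potential may not be enough. On $X=\ell^2\times\ell^2\times\ell^2$ consider the quadratic form
$$
Q(s,u,v)=\tfrac12\|s\|^2-\la u,v\ra.
$$
Its gradient is a self-adjoint involution with two infinite-dimensional eigenspaces. Thus $Q$ is the standard strongly indefinite form $\frac12\|x_+\|^2-\frac12\|x_-\|^2$.

\begin{proposition}\label{saddle}
There is a smooth bump $f$ on $X$ such that $\inf_X\|\nabla(Q+f)\|>0$.
\end{proposition}

\begin{proof}
By \cite{BS83}, the unit sphere of $\ell^2$ is a Lipschitz retract of the unit ball. Extending a retraction by the identity, we get a Lipschitz map $Z:\ell^2\to\ell^2$ with
$$
\|Z(v)\|\ge1,\qquad\la Z(v),v\ra\ge\|v\|^2-2.
$$
Apply Proposition \ref{clock} with $m=3$, $\Lambda=4$ and a small $\eps$, and restrict $\Phi$ and $\theta$ to $\ell^2$. Put $a=\theta_2+\eps$, $b=\theta_1+\theta_3+\eps$ and
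$$
W(s,u,v)=\bigl(\Phi(s)-s,\ a(s)Z(v),\ b(s)u\bigr).
$$
We apply Proposition \ref{average} with $A=\nabla Q$ and $\omega=\la\nabla Q,W\ra$. Along orbits, $P=\la u,v\ra$ satisfies
$$
\dot P=a\la Z(v),v\ra+b\|u\|^2\ge\eps(\|u\|^2+\|v\|^2)-4,
$$
and $\omega\le\|s\|-\|s\|^2-\dot P$. So (i) and (ii) hold. Moreover, $\omega\le-2$ when $\|s\|\ge3$, and the set $\{\|s\|\le3\}$ is forward invariant. In this set $\int_0^t\omega\le\frac92-(P(t)-P(0))$. Since $\dot P\ge-4$, condition (iii) will follow from Proposition \ref{clock} if every round increases $P$ by a fixed positive amount.

Consider a round with $l_i=|I_i|\in[4,4\kappa]$, at whose start $(u,v)=(u_0,v_0)$. Put $\sigma=1+\|u_0\|+\|v_0\|$. Replace $(a,b)$ for the moment by $(0,1)$ on $I_1\cup I_3$ and by $(1,0)$ on $I_2$. Then $v$ moves to $v_1=v_0+l_1u_0$, next $u$ moves to $u_1=u_0+l_2Z(v_1)$, and finally $v$ moves to $v_1+l_3u_1$. We have $\|u_0\|^2+\|u_1\|^2\ge\frac12\|u_1-u_0\|^2\ge\frac12l_2^2$. So the increase of $P$ is
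\begin{align*}
l_1\|u_0\|^2+l_2\la Z(v_1),v_1\ra+l_3\|u_1\|^2
&\ge2\|u_0\|^2+l_2^2+l_2(\|v_1\|^2-2)\\
&\ge8+2\|u_0\|^2+4\|v_1\|^2\ge c\,\sigma^2,
\end{align*}
where $c>0$ depends only on $\kappa$.

The true coefficients $a,b$ are bounded by $2$, and they differ from the ones just used by $O(\eps)$ in $L^1$ norm over the round. By Gronwall's lemma, both solutions $(u,v)$ are $O(\sigma)$ and their difference is $O(\eps\sigma)$, with constants depending only on $\kappa$ and $Z$. The true increase of $P$ is therefore at least $(c-O(\eps))\sigma^2$, which exceeds $c/2$ for small $\eps$.
\end{proof}

Propositions \ref{negative} and \ref{saddle} account for all the linear obstructions.

\begin{theorem}\label{linear}
Let $K$ be a bounded linear operator on a Hilbert space $H$. The following are equivalent:
\begin{itemize}
\item[(a)] $I+K\nabla f$ has dense range for every $f:H\to\R$ with a bounded Lipschitz gradient;
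\item[(b)] $\inf_x\|x+K\nabla f(x)\|=0$ for every smooth bump $f$;
\item[(c)] $K$ is compact, or $K$ is self-adjoint and its positive part or its negative part is compact.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

Assume (c). To prove (a) it is enough, by translating $f$, to show that $0\in\cl R(I+K\nabla f)$. For compact $K$ this follows from Schauder's theorem. In the other case, changing the signs of $K$ and $f$ if necessary, we may assume that the negative part of $K$ is compact. Since $\nabla f$ is bounded, the conclusion passes to norm limits of $K$, so we may even assume that this part has finite rank.

Let $P$ be the orthogonal projection onto its range. Put $\Sigma=I-2P$ and $B=|K|^{1/2}$, so that $K=B\Sigma B$. The function $F(y)=\frac12\la\Sigma y,y\ra+f(By)$ is bounded below on $\ker P$ and tends to $-\infty$ at infinity in $R(P)$. If $\inf\|\nabla F\|$ were positive, the Palais-Smale condition would hold vacuously. The saddle point theorem \cite[Theorem 4.6]{Rab86}, or Ekeland's principle if $P=0$, would then give a critical point, which is absurd. So $\inf\|\nabla F\|=0$. Since $B\Sigma\nabla F(y)=x+K\nabla f(x)$ for $x=By$, (a) follows.

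It remains to show that (b) implies (c). Call an operator $K$ on a Hilbert space \textit{obstructed} if $\inf_x\|x+K\nabla f(x)\|>0$ for some bounded $f$ with a bounded Lipschitz gradient. We use three remarks.

First, an obstructed $K$ fails (b). Indeed, multiply $f$ by $\chi(\|x\|^2/r^2)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $[0,1]$. The gradient is unchanged on $rB_H$ and is bounded independently of $r\ge1$, so any large $r$ will do.

Second, the obstructed operators form a norm open set, invariant under $K\mapsto-K$.

Third, if $B:H_1\to H$ is bounded and linear and $B^*KB$ is obstructed by means of $f_1$, then $K$ is obstructed by means of $f=f_1\circ B^*$. This is because
$$
B^*\bigl(x+K\nabla f(x)\bigr)=y+B^*KB\,\nabla f_1(y),\qquad y=B^*x.
$$

Now suppose that (c) fails, and write $K=S+N$ with $S$ self-adjoint and $N$ skew. We show that $K$ is obstructed in each of the three possible cases.

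\textit{Case 1: $N=0$ and neither part of $S$ is compact.}
For some $c>0$, the spectral subspaces of $K$ for $[c,\infty)$ and $(-\infty,-c]$ are infinite-dimensional. Let $U$ embed the positive and negative eigenspaces of $\nabla Q$ isometrically into them, and put $B=|K|^{-1/2}U$. Then $B^*KB=\nabla Q$. This operator is its own inverse, so it is obstructed by Proposition \ref{saddle}.

\textit{Case 2: $N\ne0$ and $S$ is not compact.}
Up to a change of sign, $\la Sx,x\ra\ge c\|x\|^2$ on an infinite-dimensional closed subspace $H_1$, with $c>0$. Choose $p_1,p_2\in H$ with $\la Np_1,p_2\ra\ne0$, and orthonormal $q_1,q_2\in H_1$. Define $B:H_1\to H$ by
$$
Bx=x+t\la x,q_1\ra p_1+t\la x,q_2\ra p_2.
$$
Then $\la NBq_1,Bq_2\ra$ is a nonzero polynomial in $t$. For a suitable small $t$, the operator $B^*KB$ is therefore strongly monotone and not self-adjoint. So is its inverse, which we write as $T+\lambda I$ with $T$ monotone and $\lambda>0$. The bounded operator $T$ is neither a gradient nor of compact type. Proposition \ref{negative} with $\varphi=\lambda j$ shows that $B^*KB$ is obstructed.

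\textit{Case 3: $S$ is compact and $N$ is not.}
Let $N_0$ be multiplication by $i$ on the complex space $\ell^2$, viewed as a real space. Proposition \ref{negative} gives a smooth bump $f$, supported in a ball $\{\|x\|\le r\}$, such that $N_0x+x+\nabla f(x)$ is bounded away from $0$. Put $g=f+\psi\circ j$, where $\psi$ is smooth, eventually constant, and equal to the identity on $[0,r^2]$. For $\|x\|\le r$ we have $\nabla g(x)=x+\nabla f(x)$. For $\|x\|>r$, the vector $\nabla g(x)$ is a real multiple of $x$ and so is orthogonal to $N_0x$. Hence $N_0+\nabla g$ is bounded away from $0$. Thus $N_0^{-1}=-N_0$ is obstructed, and so is $N_0$.

For some $c>0$, the spectral subspace $H_1$ of $|N|$ for $[c,\infty)$ is infinite-dimensional. On it $N=V|N|$, where $V$ is orthogonal, commutes with $|N|$, and satisfies $V^2=-I$. Choose an orthonormal sequence $w_0,Vw_0,w_1,Vw_1,\dots$ in $H_1$. Let $U_k$ be the isometry sending $e_n$ to $w_{n+k}$ and $ie_n$ to $Vw_{n+k}$, and put $B_k=|N|^{-1/2}U_k$. Then $B_k^*NB_k=N_0$, while $\|B_k^*SB_k\|\to0$ because $S$ is compact. By openness, $B_k^*KB_k$ is obstructed for large $k$.
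\end{proof}

\noindent\textit{Final remark.}
Jules and Lassonde \cite{JL14} showed that subdifferentials contain all the points monotonically related to them, which corresponds to the case $\eps=0$ of the Br{\o}ndsted-Rockafellar property. This much does survive in reflexive spaces: $(T+\del f)^0\subset T+\del f$ for every maximal monotone $T$ and every Lipschitz $f$.

To see this, let $(0,0)\in(T+\del f)^0$ and $r>0$. Let $G_r$ be the closed convex hull of $\del f(rB_X)$ and $\sigma_r$ its support function. Take $\lambda>2\Lip(f)/r$. By the sum theorem \cite{Roc70}, $T+\del\sigma_r+\lambda J$ is onto. So there are $(y,y^*)\in T$ and $g\in\del\sigma_r(y)\subset G_r$ with $y^*+g\in-\lambda Jy$. For $\xi\in\del f(y)$,
$$
0\le\la y^*+\xi,y\ra=\la\xi-g,y\ra-\lambda\|y\|^2.
$$
This gives first $\|y\|\le r$, hence $\xi\in G_r$ and $\la\xi-g,y\ra\le0$, and then $y=0$. So the closed convex set $-T0$ meets each of the nested weakly compact sets $G_r$. It therefore meets their intersection, which is $\del f(0)$. The failure of (b) in Theorem \ref{main} is thus invisible at $\eps=0$ in reflexive spaces.

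\end{document}
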